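\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,bm}
\usepackage[sort&compress]{natbib}
\newcommand{\Tall}{T_{\mathrm{all}}}
\newcommand{\Tone}{T_{\mathrm{one}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\begin{frontmatter}
\title{Additive Consensus Time under Scheduled Port Gains with Application to Networks of Small Diameter and Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the least time in which an undirected network of $N$ stations can reduce its disagreement by a factor $\eps$. Each station splits at most one unit of nonnegative gain among its ports, and the split may vary in time. The best constant gains need time $\ln(1/\eps)/\lambda^*$, where $\lambda^*$ is the maximal algebraic connectivity. We show that this product can often be replaced by a sum. Every schedule that works for all initial states needs time $\Omega(1/\lambda^*+\ln(1/\eps))$. On every connected network of polylogarithmic diameter, this bound is attained up to a factor polylogarithmic in $N$. For a network of diameter $D$ whose chains of degree-two nodes have fewer than $\ell$ nodes, time $(\ell\ln N)^{O(1)}(D/\lambda^*+\ln(1/\eps))$ suffices, and the factor $D$ can be dropped if the initial state is known. On a grid of side $n$ and fixed dimension at least two, the least time is $\Theta(1/\lambda^*)$ for all $\eps$ between $e^{-n^2/\ln n}$ and $1/2$. The schedules are designed centrally, and their gains are assumed to be applied exactly.
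\end{abstract}
\end{frontmatter}

\section{Introduction}

If the nodes of an undirected network run the linear consensus protocol with constant weights, their disagreement decays at a rate equal to the algebraic connectivity. A limited amount of gain is therefore usually spent on maximizing this eigenvalue. \citet{sun} and \citet{goring} study the resulting semi-definite program under one budget for the whole network. \citet{zhang} give each base station its own budget, to be divided among its ports, and solve a smoothed version of the problem by a distributed primal-dual flow. Other distributed methods for tuning a Laplacian spectrum are given in \citep{kempton} and \citep{xu}. The outcome of these methods is a constant set of weights. With the optimal connectivity $\lambda^*$, every further digit of accuracy then costs another time interval of order $1/\lambda^*$.

A station that can set its gains can also change them. \citet{ron} ask which switching law brings a consensus system closest to agreement in a given time. They derive a maximum principle and study two and three agents in detail. \citet{stilwell} show that fast switching acts like the averaged network, and \citet{masuda13} find that slower random switching tends to retard diffusion. \citet{masuda15} optimizes the order in which links are used. Intermediate switching rates can help oscillators to synchronize \citep{strogatz,jeter}. Consensus in finite time is possible with nonsmooth protocols \citep{cortes} or with nonsymmetric discrete steps \citep{hendrickx}, but neither can be realized by bounded symmetric gains. Two results from other areas suggest that time variation may help even then. \citet{miller} constructs a parabolic equation with time-dependent coefficients and a solution that vanishes in finite time. \citet{bochi} lower the growth rate of matrix products by turning slow directions into fast ones. These works do not bound the consensus time of a given graph under a gain budget.

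This paper makes three contributions, all in the port gain model of \citep{zhang}, with stations allowed to leave gain unused. Let $D$ be the diameter, and let every chain of degree-two nodes have fewer than $\ell$ nodes.
\begin{enumerate}
\item A known initial state can be brought to accuracy $\eps$ in time $(\ell\ln N)^{O(1)}(1/\lambda^*+\ln(1/\eps))$ (Theorem~\ref{thm:one}). For bounded degree and bounded $\ell$, this is optimal up to a factor polylogarithmic in $N$.
\item One open-loop schedule does this for all initial states in time $(\ell\ln N)^{O(1)}(D/\lambda^*+\ln(1/\eps))$ (Theorem~\ref{thm:all}). This determines the least consensus time, up to a factor polylogarithmic in $N$ and at every accuracy, for all networks of polylogarithmic diameter.
\item On grids of side $n$ and fixed dimension at least two, accuracy $e^{-n^2/\ln n}$ costs only a constant factor more than accuracy $1/2$ (Theorem~\ref{thm:grid}).
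\end{enumerate}
In these networks the bottleneck measured by $\lambda^*$ causes a delay whose length need not grow with the accuracy.

We cancel the slow modes exactly and let the fast ones decay, as \citet{lebeau} do for the heat equation. Here, however, there is no external input, and every transition matrix is stochastic. The cancelling signal has to be taken from the initial state and kept in nodes that are temporarily disconnected. For an unknown state, a dense matrix of such signals has to cross the network. We send them simultaneously, on different frequencies, through one node of a spanning tree. The part of the transfer that is forced by the nonnegativity of the gains then has rank one.

\section{Preliminaries and Notations}

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is simple and connected, with $N\ge3$ nodes, diameter $D$ and maximal degree $d_{\max}$. The edges at node $i$ form the set $\mathcal E(i)$. We let $\ell$ be one plus the largest size of a connected set of nodes that all have degree two. Thus $\ell=1$ if no node has degree two, and $\ell\le2D+2$ always.

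For an edge $k=\{i,j\}$ put $E_k=(e_i-e_j)(e_i-e_j)^T$. The weighted Laplacian is $L_w=\sum_kw_kE_k$, and $\lambda_2$ denotes the second smallest eigenvalue. A connected graph with $n$ nodes and unit weights has $\lambda_2\ge n^{-2}$. Deleting a leaf does not decrease $\lambda_2$: extending a vector to the leaf by copying the neighbour's value keeps the quadratic form and does not decrease the distance to the constants.

We write $\mathcal H=\bm1^\perp$, and $\|\cdot\|$ for the Euclidean or spectral norm. The letter $C$ denotes absolute constants, and $\Lambda$ denotes positive quantities bounded by $C(\ell\ln N)^C$. Both may change from line to line. The symbol $O^*(\eta)$ stands for a scalar, vector or matrix of norm at most $N^C\eta$.

For a connected weighted graph let $\tau_k=w_k\,tr(E_kL_w^+)$. By Kirchhoff's theorem, $\tau_k$ is the probability that $k$ belongs to a spanning tree drawn with probability proportional to the product of its weights.

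\begin{lem}[\citealp{ss,tropp}]\label{lem:sample}
Keep each edge independently with probability $p_k\ge\min\{1,C\tau_k\ln N\}$, where $C$ is large enough, and give it weight $w_k/p_k$. With probability at least $3/4$, the resulting Laplacian is $\succeq L_w/2$.
\end{lem}

\section{Problem Formulation and Lower Bounds}

Station $i$ chooses port gains $w^{(i)}_k\ge0$ with $\sum_{k\in\mathcal E(i)}w_k^{(i)}\le1$. The edge $k=\{i,j\}$ receives the weight $w_k=w_k^{(i)}+w_k^{(j)}$. Let $\mathcal W$ be the convex set of such weights and let
\[
\lambda^*=\max_{w\in\mathcal W}\lambda_2(L_w).
\]
The budgets in \citep{zhang} are equalities, which gives the same $\lambda^*$ by monotonicity.

A \emph{schedule} is a piecewise continuous map $w:[0,T]\to\mathcal W$. Its matrix $\Phi$ is the transition matrix over $[0,T]$ of
\begin{equation}\label{eq:dyn}
\dot x(t)=-L_{w(t)}x(t).
\end{equation}
It is doubly stochastic. Hence it preserves $\mathcal H$ and increases neither $\|\cdot\|$ nor $\|\cdot\|_\infty$. For $0<\eps\le1/2$, define
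\begin{align*}
\Tall(\eps)&=\inf\{T:\ \exists w,\ \|\Phi|_{\mathcal H}\|\le\eps\},\\
\Tone(\eps)&=\sup_{x\in\mathcal H}\inf\{T:\ \exists w,\ \|\Phi x\|\le\eps\|x\|\}.
\end{align*}
In the second problem the schedule may depend on the initial state. Clearly $\Tone\le\Tall\le\ln(1/\eps)/\lambda^*$.

In the following proof, \eqref{eq:speed} is a continuous-time counterpart of the quantum union bound \citep{odonnell}, and the Gaussian rounding is that of \citet{louis}.

\begin{prop}\label{prop:lower}
For every connected graph,
\begin{align*}
\Tall(\eps)&\ge\frac16\Big(\frac1{\lambda^*}+\ln\frac1\eps\Big),\\
\Tone(\eps)&\ge\max\Big\{\frac1{C\lambda^*\ln d_{\max}},\ \frac{\ln(1/\eps)}{4d_{\max}}\Big\}.
\end{align*}
\end{prop}
\begin{pf}
Let $x(0)=x$ be a unit vector in $\mathcal H$. Put $\theta=\frac12\int_0^Tx^TL_{w(t)}x\,dt$ and $c=2/(1+\theta)$. Completing the square gives
\[
\frac{d}{dt}\|x(t)-cx\|^2\le\frac{c^2}2\,x^TL_{w(t)}x .
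\]
Therefore $\|x(T)-cx\|^2\le(c-1)^2+c^2\theta=1$, and
\begin{equation}\label{eq:speed}
\|x(T)\|\ge c-1=\frac{1-\theta}{1+\theta}.
\end{equation}
So $\|x(T)\|\le1/2$ requires $\theta\ge1/3$.

The time average of a schedule lies in $\mathcal W$. Taking its Fiedler vector as $x$ gives $\theta\le\lambda^*T/2$, hence $\Tall\ge2/(3\lambda^*)$. Since $tr(L_w)\le2N$, we have $\det\Phi|_{\mathcal H}\ge e^{-2NT}$, hence $\Tall\ge\frac{N-1}{2N}\ln(1/\eps)$. These two bounds give the first claim.

For the second, let $F(x)=\sum_i\max_{k\in\mathcal E(i)}x^TE_kx$. Every schedule has $\theta\le TF(x)/2$. By the minimax theorem, some $Y\succeq0$ on $\mathcal H$ with trace one satisfies $\sum_i\max_{k\in\mathcal E(i)}tr(E_kY)=\lambda^*$. A centred Gaussian vector with covariance $Y$ has $\mathbb E\|x\|^2=1$ and $\mathbb EF(x)\le C\lambda^*\ln d_{\max}$. Thus some unit vector in $\mathcal H$ has $F(x)\le C\lambda^*\ln d_{\max}$. The last bound follows from $\|L_w\|\le4d_{\max}$.\qed
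\end{pf}

An additive upper bound needs some assumption on the graph.

\begin{exmp}\label{ex:path}
On a path, \eqref{eq:dyn} keeps the differences $y_k=x_{k+1}-x_k$ nonnegative if they are so initially. Since $w_k\le2$, the sum $s=\sum_k\sin(\pi k/N)y_k$ then obeys $\dot s\ge-2\pi^2s/N^2$. This sum is proportional to the component of $x$ along the Fiedler vector of the unweighted path. Starting from that vector gives $\Tone(\eps)\ge N^2\ln(1/\eps)/(2\pi^2)$.\qed
\end{exmp}

\section{Selection of Storage Nodes}\label{sec:storage}

In this section we find nodes that can be disconnected without much loss of connectivity, and that are spread densely enough to detect every slow mode. We first pass to a sparse unweighted graph.

\begin{prop}\label{prop:sparse}
There is a spanning subgraph $\mathcal G_0$ of diameter at most $2D$ whose unweighted Laplacian satisfies $\lambda_2(L_0)\ge\lambda^*/4$. Its nodes of degree two have degree two in $\mathcal G$. Each of its edges can be assigned to an endpoint so that every node receives at most $d=C\ln N$ edges.
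\end{prop}
\begin{pf}
Apply Lemma~\ref{lem:sample} to an optimal $w$, with $p_k=\min\{1,w_k+C\tau_k\ln N\}$. The new weights are at most $2$. So, with probability at least $3/4$, the kept edges have unweighted Laplacian $\succeq L_w/4$.

Root the random spanning tree at a fixed node. Let $\tau_k^{(i)}$ be the probability that $k$ joins $i$ to its parent. Then $\tau_k=\tau_k^{(i)}+\tau_k^{(j)}$ and $\sum_k\tau_k^{(i)}\le1$. Assign each kept edge independently to its endpoint $i$ with probability proportional to $w_k^{(i)}+C\tau_k^{(i)}\ln N$. The number of edges assigned to $i$ is a sum of independent indicators with mean at most $1+C\ln N$. By Chernoff's bound, all these numbers are $O(\ln N)$ with probability at least $3/4$.

Fix an outcome with both properties. Add a breadth-first tree of $\mathcal G$, and add $\min\{3,|\mathcal E(i)|\}$ edges at each node $i$. This assigns at most four more edges to each node.\qed
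\end{pf}

For $S\subseteq\mathcal V$, let $\partial S$ be the set of edges of $\mathcal G_0$ that leave $S$. At most $d|S|$ edges of $\mathcal G_0$ lie inside $S$. The next proof combines spanning trees with many leaves \citep{kleitman}, greedy spanners \citep{althofer} and the use of edge-disjoint short cycles \citep{chu}.

\begin{prop}\label{prop:leaves}
There are a connected spanning subgraph $\mathcal G_1\subseteq\mathcal G_0$, with unweighted Laplacian $L_1$ and diameter $D_1$, and a set $B$ of leaves of $\mathcal G_1$, such that
\begin{gather}
\gamma:=\lambda_2(L_1)\ge\lambda^*/\Lambda,\qquad D_1\le\Lambda D,\label{eq:gap}\\
|S|\le\Lambda\,(|\partial S|+|B\cap S|)\quad\text{for all }S\subseteq\mathcal V.\label{eq:dense}
\end{gather}
\end{prop}
\begin{pf}
Put $h=1/(200\ell)$, $\rho=\lceil6h^{-1}\ln N\rceil$ and $M=2d(\rho+1)/h$. We build $B$ and a set $U$ of reserved edges, both initially empty. Suppose that, for some $S$, fewer than $h|S|$ edges either leave $S$ or are reserved and lie inside $S$. We show how to add a node of $S$ to $B$.

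Call a node of $S$ \emph{touched} if it meets $U\cup\partial S$. There are $t<2h|S|$ touched nodes. Let $\mathcal F$ consist of $S$ and the unreserved edges inside it. Choose a spanning tree in each component of $\mathcal F$ so that the total number $k$ of leaves is maximal.

This forest has at most $2k$ nonisolated nodes of degree different from two, and at most $2k$ maximal chains of nodes of degree two. Let $v$ lie on such a chain, with at least two chain nodes on each side. Then $v$ has degree two in $\mathcal F$. Indeed, suppose that $vu$ is a further edge, and let $v,v_1,v_2,\ldots$ be the tree path to $u$. Replace $v_1v_2$ by $vu$. If $u=v_2$, one leaf is gained and none is lost. Otherwise two are gained and at most one is lost. Both cases contradict maximality.

Hence a chain with $t'$ touched nodes has at most $4+(t'+1)\ell$ nodes. Isolated nodes of $\mathcal F$ are touched. It follows that $|S|\le12k\ell+t\ell$, so $k\ge|S|/(13\ell)$.

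Now go through the other edges of $\mathcal F$. Add an edge to the forest whenever its ends are at distance greater than $\rho$ in the graph built so far. The result $\mathcal F'$ has no cycle of length at most $\rho$. We claim that at most $h|S|$ edges were added. Grow a ball in $\mathcal F'$ until the number of edges leaving it is at most $h$ times its size. While the radius is at most $\rho/2-1$, the ball induces a tree and the leaving edges end at distinct nodes. Its size thus grows by a factor $1+h$ in each step, and growth stops by radius $2h^{-1}\ln N$. Remove the ball and repeat. We cut at most $h|S|$ edges in total and are left with a forest, which proves the claim.

At most $h|S|$ nodes have degree above $2d/h$ in $\mathcal F$. Since $5h<1/(13\ell)$, some node $b$ is an untouched leaf of $\mathcal F'$ and has degree at most $2d/h$ in $\mathcal G_0$. Add $b$ to $B$. Mark all edges at $b$ except its edge in $\mathcal F'$. For each marked edge choose a detour in $\mathcal F'$ of length at most $\rho$. Reserve the set $U_b$ consisting of these detours and all edges at $b$. It is connected and $|U_b|\le M$.

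Continue until no such $S$ exists, and delete the marked edges to obtain $\mathcal G_1$. The sets $U_b$ are disjoint, so all detours survive and each $b\in B$ is a leaf. A marked edge satisfies $E_k\preceq\rho\sum E_{k'}$, where the sum is over its detour. Each edge lies on at most $2d/h$ detours. Thus $L_0\preceq(1+M)L_1$ and $D_1\le2\rho D$, which gives \eqref{eq:gap}.

Finally, if $U_b$ has an edge inside a set $S$, then $b\in S$ or $U_b$ meets $\partial S$. By the stopping rule,
\[
h|S|\le|\partial S|+M(|B\cap S|+|\partial S|),
\]
which is \eqref{eq:dense}.\qed
\end{pf}

If $N\le\Lambda$, unit weights on a spanning tree give $\Tall\le\Lambda\ln(1/\eps)$, and the theorems of Section~\ref{sec:conv} hold trivially. Until the end of that section we therefore assume that $N$ exceeds a suitable absolute constant. By \eqref{eq:dense} with $S=\mathcal V$, we may also assume that $|B|\ge6$.

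\begin{prop}\label{prop:observe}
There are a partition $B=B_1\cup B_2\cup B_3$ with $|B_3|\ge4|B_1|$ and a number $K\le\Lambda$ such that, for $c=1,2$ and all $z\in\mathbb R^N$,
\begin{equation}\label{eq:observe}
\|z\|^2\le K\Big(z^TL_0z+\sum_{b\in B_c}z_b^2\Big).
\end{equation}
\end{prop}
\begin{pf}
Number the nodes of $B$ from $1$ along a closed walk that traverses each edge of a spanning tree of $\mathcal G_1$ twice. Let $B_1$ and $B_2$ contain the nodes whose numbers are congruent to $0$ and $5$ modulo $6$, respectively. For nonempty $S$, the set $B\cap S$ consists of at most $|\partial S|+1$ intervals of this numbering. Hence $|B\cap S|\le6|B_c\cap S|+5(|\partial S|+1)$. Also $|B_c\cap S|+|\partial S|\ge1$. With degrees taken in $\mathcal G_0$, \eqref{eq:dense} yields
\[
\sum_{i\in S}\deg i\le2d|S|+|\partial S|\le K'(|\partial S|+|B_c\cap S|)
\]
for some $1\le K'\le\Lambda$. Integrate this over the sets $S=\{i:z_i^2>t\}$ and put $V=\sum_i(\deg i)z_i^2$. By the Cauchy--Schwarz inequality,
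\[
V\le K'\sqrt{2V\,z^TL_0z}+K'\sum_{b\in B_c}z_b^2 .
\]
The first term on the right is at most $V/2+K'^2z^TL_0z$. Since $\|z\|^2\le V$, we may take $K=2K'^2$.\qed
\end{pf}

\section{Convergence Analysis}\label{sec:conv}

By Proposition~\ref{prop:sparse}, any weights in $[0,1]$ on $\mathcal G_0$ belong to $\mathcal W$ after division by $d$. We therefore work with such weights, at the cost of a factor $d\le\Lambda$ in time. Let $p(b)\notin B$ be the neighbour of $b\in B$ in $\mathcal G_1$. Three operations will be used.

\emph{Damping.} Let $\Pi$ be the spectral projection of $L_0$ for the eigenvalues in $[0,1/(2K)]$. Running $\mathcal G_0$ for time $2K\ln(1/\eta)$ gives a symmetric matrix $Q_\eta$ with $\|Q_\eta-Q_\eta\Pi\|\le\eta$. Let $\iota_c:\mathbb R^{B_c}\to\mathbb R^N$ be extension by zero. By \eqref{eq:observe}, $\|\iota_c^Tz\|^2\ge\|z\|^2/(2K)$ on the range of $\Pi$. So the pseudoinverse $R_c$ of $\Pi\iota_c$ satisfies
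\begin{equation}\label{eq:inverse}
\Pi\iota_cR_c=\Pi,\qquad\|R_c\|\le\sqrt{2K},\qquad c=1,2.
\end{equation}

\emph{Averaging.} For $X\subseteq B$, let $P_X$ keep the coordinates in $X$ and replace all others by their mean. Deleting leaves does not decrease $\lambda_2$. Hence running $\mathcal G_1-X$ for time $\gamma^{-1}\ln(1/\eta)$ realizes $P_X$ with error at most $\eta$.

\emph{Contact.} Switch on only the edge $k=\{b,p(b)\}$. For $0\le s\le1/4$, this realizes $I-sE_k$ in time $O(s)$. We call it a contact of strength $s$ at $b$.

\subsection{Known Initial State}

\begin{thm}\label{thm:one}
For every connected graph and $0<\eps\le1/2$,
\[
\Tone(\eps)\le C(\ell\ln N)^C\Big(\frac1{\lambda^*}+\ln\frac1\eps\Big).
\]
\end{thm}
\begin{pf}
Run $\mathcal G_0$ as long as $x^TL_0x>\|x\|^2/(2K)$. If this lasts for time $2K\ln(1/\eps)$, we are done. Otherwise, by \eqref{eq:observe}, we reach a state $x$ with $|x_a|\ge\|x\|/\sqrt{2KN}$ for some $a\in B_1$. By linearity we may scale it so that $P_{\{a\}}x=e_a-\bm1/N$. Then $x=O^*(1)$. It suffices to steer $x$ exactly into $\ker\Pi$ in time $O(1+\gamma^{-1}\ln N)$, because $Q_\eps$ then finishes the task.

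We first describe the steps with exact averaging. Fix $a'\in B_3$. Apply $P_{\{a\}}$ and then run $\mathcal G_1-a'$. The sum of the state over $\mathcal V\setminus\{a,a'\}$ starts at $-(N-2)/N$ and tends to $(N-2)/(N(N-1))$. It therefore vanishes at some time $t_0=O(\gamma^{-1}\ln N)$. Stop then and apply $P_{\{a,a'\}}$. The state is now $(e_a-e_{a'})/N$.

Let $u\in[-1,1]^{B_2}$ be a parameter, and put $\bar u=\bm1^Tu/N$, $n=N-|B_2|-1$ and $m=1/(Nn)$. Let $\alpha=N^{-C_0}$, with $C_0$ a large absolute constant. Perform the following steps.
\begin{enumerate}
\item Apply $P_{B_2\cup\{a'\}}$. The averaged nodes take the value $m$.
\item Make a contact of strength $3\alpha/m$ at each $b\in B_2$. Then $x_b=3\alpha+O^*(\alpha^2)$, and all other values change by $O^*(\alpha)$.
\item Apply $P_{B_2\cup\{a\}}$. The total sum is zero, so the averaged nodes take the value $-m/n+O^*(\alpha)$.
\item Make a contact of strength $(3-u_b+\bar u)\alpha n/m>0$ at each $b\in B_2$. Then $x_b=\alpha(u_b-\bar u)+O^*(\alpha^2)$.
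\item Apply $P_{B_2}$.
\end{enumerate}
The result has sum zero and is constant outside $B_2$. It therefore equals $\alpha(\iota_2u-\bar u\bm1)+O^*(\alpha^2)$.

Now realize each of the five averagings with error $\alpha^2$, keeping $t_0$ and the strengths unchanged. The whole schedule takes time $O(1+\gamma^{-1}\ln N)$, and its final state is
\[
y(u)=\alpha\big(\iota_2u-\bar u\bm1+r(u)\big),
\]
where $r$ is continuous and $r(u)=O^*(\alpha)$. The hidden exponent does not depend on $C_0$. For large $C_0$, the map $u\mapsto-R_2r(u)$ sends the cube $[-1,1]^{B_2}$ into itself. By Brouwer's theorem it has a fixed point. There, \eqref{eq:inverse} gives $\Pi y=-\alpha\bar u\bm1$. Since $\Pi y\in\mathcal H$, we get $\Pi y=0$.\qed
\end{pf}

\subsection{Multiplexed Transfer between Storage Nodes}

Applying Theorem~\ref{thm:one} to one direction after another would cost a factor $N$. To avoid this, we treat all stored values at once.

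Let $\mathcal T$ be a breadth-first tree of $\mathcal G_1-B$. Its paths have at most $2D_1+1\le3D_1$ nodes. Attach the leaves $B$ to $\mathcal T$, and choose a centroid $o\in\mathcal T$ with respect to $B_3$. That is, no component left after deleting $o$ contains more than half of $B_3$. Group these components into two \emph{sides}, each containing at least a third of $B_3$. Each side then contains at least $|B_1|$ nodes of $B_3$. Put
\[
\beta=N^{-30D_1},\qquad\delta=\beta^2N^{-C_1},\qquad\sigma=\ln(1/\delta),
\]
where $C_1$ is a large absolute constant. Since $N$ is large, $1\le\sigma\le N^3$. The exponents hidden in $O^*$ below do not depend on $C_1$.

\begin{prop}\label{prop:transfer}
Let $X,Y\subseteq B$ lie on opposite sides, let $0<\kappa\le\delta^4$, and let $\Delta\in[-1,1]^{Y\times X}$. There is a schedule of duration $2$, with weights in $[0,1]$ on $\mathcal G_1$, that leaves $B\setminus(X\cup Y)$ disconnected. Its matrix $\Theta$ is continuous in $\Delta$ and has blocks
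\begin{gather*}
\Theta_{YX}=\kappa^2\big(\Gamma+\beta\Delta+O^*(\delta)\big),\qquad\Theta_{XY}=O^*(\kappa),\\
\Theta_{XX}=I+O^*(\delta),\qquad\Theta_{YY}=I+O^*(\delta),
\end{gather*}
where $\Gamma=O^*(1)$ has rank at most one and does not depend on $\Delta$.
\end{prop}
\begin{pf}
Let $L$ be the unweighted Laplacian of $\mathcal T$. Consider $G_z=(zI+L)^{-1}$ for $z=\sigma+\iu\omega$ with $0\le\omega\le2\pi N$. Root $\mathcal T$ at a node $u$, and let $v'$ be a child of $v$. Restricting $(zI+L)G_ze_u=e_u$ to the subtree $S$ below and including $v'$ gives
\begin{equation}\label{eq:resolvent}
[G_z]_{v'u}=\big[(zI+L_{SS})^{-1}\big]_{v'v'}\,[G_z]_{vu}.
\end{equation}
The first factor depends only on the directed edge $vv'$. Both this factor and $[G_z]_{uu}$ are convex combinations of numbers $1/(z+\mu)$ with $0\le\mu\le N$. Their real parts are thus at least $(|z|+N)^{-2}\ge N^{-8}$. Consequently all entries of $G_z$ have modulus at least $N^{-24D_1}$.

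For $i\in X$ and $j\in Y$, write $H_{ji}(z)=[G_z]_{p(j)p(i)}$. The path from $p(i)$ to $p(j)$ contains $o$. By \eqref{eq:resolvent},
\[
H_{ji}(z)=[G_z]_{p(j)o}\,[G_z]_{op(i)}/[G_z]_{oo}.
\]
So $\Gamma=H(\sigma)$ has rank at most one, and its entries are bounded by $\|G_\sigma\|\le1$.

Choose distinct frequencies $\omega_i\in\{2\pi,4\pi,\ldots,2\pi N\}$ for $i\in X$. Put $c_{ji}=2\beta\Delta_{ji}/H_{ji}(\sigma+\iu\omega_i)$, so that $|c_{ji}|\le1/N$. Define
\begin{align*}
f_i(t)&=e^{\sigma(t-1)}(1+\cos\omega_it),\\
g_j(t)&=e^{-\sigma(t-1)}\Big(1+\sum_{i\in X}\mathrm{Re}\,(c_{ji}e^{-\iu\omega_it})\Big).
\end{align*}
Give unit weight to the edges of $\mathcal T$ during $[0,2]$. Give weight $\kappa f_i(t)$ to the edge at $i\in X$ during $[0,2]$, and weight $\kappa g_j(t)$ to the edge at $j\in Y$ during $[1,2]$. All other weights are zero. The weights of the leaf edges lie in $[0,2\kappa/\delta]$.

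Expand $\Theta$ in the leaf weights by variation of constants. All propagators are contractions, so the remainder of order $r\le3$ is $O^*((\kappa/\delta)^r)$. This gives the diagonal blocks. Between two distinct leaves, the terms of order zero and one vanish. Hence $\Theta_{XY}=O^*(\kappa^2/\delta^2)=O^*(\kappa)$, and
\begin{align*}
\frac{\Theta_{ji}}{\kappa^2}={}&\int_1^2\!g_j(t)\!\int_0^t[e^{-(t-s)L}]_{p(j)p(i)}f_i(s)\,ds\,dt\\
&+O^*(\kappa/\delta^3).
\end{align*}
Extending the inner integral to $s=-\infty$ changes the double integral by $O(\delta)$. The inner integral then equals
\[
e^{\sigma(t-1)}\Big(H_{ji}(\sigma)+\mathrm{Re}\big(H_{ji}(\sigma+\iu\omega_i)e^{\iu\omega_it}\big)\Big).
\]
The frequencies are orthogonal on $[1,2]$. The double integral is therefore
\[
H_{ji}(\sigma)+\tfrac12\mathrm{Re}\big(c_{ji}H_{ji}(\sigma+\iu\omega_i)\big)=\Gamma_{ji}+\beta\Delta_{ji}.
\]
This proves the formula for $\Theta_{YX}$.\qed
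\end{pf}

We call this schedule a transfer from $X$ to $Y$ with coupling $\kappa$ and matrix $\Delta$.

\subsection{Unknown Initial State}

\begin{prop}\label{prop:rank}
Some schedule with weights in $[0,1]$ on $\mathcal G_1$ and duration $O(1+\gamma^{-1}D_1\ln N)$ has a matrix $\Psi$ with $\mathrm{rank}(\Pi\Psi\Pi)\le13$.
\end{prop}
\begin{pf}
Label the sides $+$ and $-$. Let $X^\pm$ and $Y^\pm$ be the parts of $B_1$ and $B_2$ on side $\pm$. Choose $Z^\pm\subseteq B_3$ on side $\mp$, in bijection with $X^\pm$. Put $\alpha=\delta^4$. For a parameter $\Delta\in[-1,1]^{B_2\times B_1}$, perform the following transfers for each sign in turn:
\begin{enumerate}
\item from $X^\pm$ to $Z^\pm$, with coupling $\alpha$ and matrix $I$;
\item from $Z^\pm$ to $Y^\pm$, with coupling $\alpha$ and matrix $\Delta_{Y^\pm X^\pm}$;
\item from $X^\pm$ to $Y^\mp$, with coupling $\alpha^2$ and matrix $\beta\Delta_{Y^\mp X^\pm}$.
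\end{enumerate}
Some of the sets may be empty. Call the six transition matrices $\Theta_1,\ldots,\Theta_6$, and consider
\begin{equation}\label{eq:product}
P_{B_2}\Theta_6P_B\Theta_5P_B\cdots P_B\Theta_1P_{B_1}.
\end{equation}
Each $P_X$ differs from the coordinate projection onto $X$ by a matrix of rank one. So \eqref{eq:product} differs by a matrix of rank at most $7$ from $\iota_2W\iota_1^T$, where $W$ is the $(B_2,B_1)$ block of $(\Theta_6)_{BB}\cdots(\Theta_1)_{BB}$.

Expand $W$ in blocks. The six transfers are the edges of the hexagon
\[
X^+,\ Z^+,\ Y^+,\ X^-,\ Z^-,\ Y^-.
\]
Each term of the expansion follows a route from some $X^\pm$ to some $Y^\pm$ that uses no edge twice. There are two routes for each pair. Every off-diagonal block is $O^*(\kappa)$, with $\kappa$ its coupling, so the longer route contributes $O^*(\alpha^6)$. The shorter route contributes
\[
\alpha^4\big((\Gamma'+\beta\Delta_{Y^\pm X^\pm})(\Gamma+\beta I)+O^*(\delta)\big)
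\]
if the signs agree, and
\[
\alpha^4\big(\Gamma''+\beta^2\Delta_{Y^\mp X^\pm}+O^*(\delta)\big)
\]
if they differ. Here $\Gamma,\Gamma',\Gamma''$ have rank at most one. Hence $W=\alpha^4(\beta^2\Delta+O^*(\delta))$ up to a matrix of rank at most $2+2+1+1=6$.

Realize the seven averagings in \eqref{eq:product} with error $\alpha^4\delta$. Each takes time $17\sigma/\gamma=O(\gamma^{-1}D_1\ln N)$. The matrix of the resulting schedule is
\[
\Psi(\Delta)=F(\Delta)+\alpha^4\beta^2\big(\iota_2\Delta\iota_1^T+r(\Delta)\big),
\]
where $F$ has rank at most $13$ and $r=O^*(\delta/\beta^2)=O^*(N^{-C_1})$. All the terms collected in $F$ are continuous in $\Delta$, so $r$ is continuous as well.

For large $C_1$, the map $\Delta\mapsto-R_2r(\Delta)R_1^T$ sends $[-1,1]^{B_2\times B_1}$ into itself and thus has a fixed point. There, \eqref{eq:inverse} gives $\Pi(\iota_2\Delta\iota_1^T+r)\Pi=0$. Hence $\Pi\Psi\Pi=\Pi F\Pi$.\qed
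\end{pf}

\begin{thm}\label{thm:all}
For every connected graph and $0<\eps\le1/2$,
\[
\Tall(\eps)\le C(\ell\ln N)^C\Big(\frac D{\lambda^*}+\ln\frac1\eps\Big).
\]
\end{thm}
\begin{pf}
Put $\eta=\eps/15$. On $\mathcal H$, the matrix $Q_\eta\Psi Q_\eta$ is within $2\eta$ of $F=Q_\eta\Pi\Psi\Pi Q_\eta|_{\mathcal H}$. This operator has norm at most one and rank at most $13$.

If $F\ne0$, choose a unit vector $x$ in its range. Theorem~\ref{thm:one} gives a schedule with $\|\Phi x\|\le\eta$. Then $\Phi F$ is within $\eta$ of $\Phi(I-xx^T)F$, which has smaller rank and norm at most one. After at most $13$ such steps, the total transition matrix has norm at most $15\eta$ on $\mathcal H$. The bound on the duration follows from \eqref{eq:gap}, Proposition~\ref{prop:rank} and Theorem~\ref{thm:one}.\qed
\end{pf}

\section{Application to Networks of Small Diameter and Grids}

We now give three classes of networks for which the lower bound on $\Tall$ is attained, either up to logarithmic factors or up to a constant.

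\subsection{Networks of Small Diameter}

\begin{cor}\label{cor:small}
For every connected graph and $0<\eps\le1/2$,
\[
\frac16\le\frac{\Tall(\eps)}{1/\lambda^*+\ln(1/\eps)}\le C(D\ln N)^C .
\]
\end{cor}
\begin{pf}
Combine Proposition~\ref{prop:lower}, Theorem~\ref{thm:all} and $\ell\le2D+2$.\qed
\end{pf}

\begin{exmp}
A complete binary tree has $D=O(\ln N)$ and $\lambda^*=\Theta(1/N)$. The same holds for two expanders of equal size and bounded degree joined by one edge. For $\eps=e^{-N}$, the best constant gains need time $\Theta(N^2)$. Scheduled gains need time $N(\ln N)^{O(1)}$.\qed
\end{exmp}

\subsection{Trees and Grids}

The factor $D$ can be avoided if the network splits recursively into well-connected parts. Consider nested partitions $\mathcal P_0,\ldots,\mathcal P_J$, in which each part is the union of at most two parts of the preceding partition. Let $A_j$ average over each part of $\mathcal P_j$. On one such part, the range of $A_{j-1}-A_j$ has dimension at most one. Thus only one known vector has to be damped, and disjoint parts can work simultaneously. If all these vectors are reduced by a factor $\eta$, the matrix of level $j$ satisfies $\|\Phi_jA_{j-1}-A_j\|\le\eta$. By induction,
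\begin{equation}\label{eq:merge}
\|\Phi_J\cdots\Phi_1A_0-A_J\|\le J\eta .
\end{equation}

\begin{cor}\label{cor:tree}
For every tree and $0<\eps\le1/2$,
\[
\Tall(\eps)\le C(d_{\max}\ell\ln N)^C\Big(\frac1{\lambda^*}+\ln\frac1\eps\Big).
\]
\end{cor}
\begin{pf}
A tree with $n\ge2$ nodes has an edge whose deletion leaves at least $(n-1)/d_{\max}$ nodes on each side. Splitting recursively down to single nodes gives $J=O(d_{\max}\ln N)$ levels. At most $J$ edges leave any part, so its parameter $\ell$ is at most $(J+1)\ell$.

On a tree, unit weights are feasible and all feasible weights are at most $2$. Since deleting leaves does not decrease $\lambda_2$, each part has optimal connectivity at least $\lambda^*/2$. Apply Theorem~\ref{thm:one} to the parts with $\eta=\eps/J$, and use \eqref{eq:merge}. Parts with two nodes are handled by a constant weight.\qed
\end{pf}

On a grid, a constant fraction of the nodes can serve as storage. This removes the logarithms from the delay.

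\begin{thm}\label{thm:grid}
Let $\mathcal G$ be the grid $\{1,\ldots,n\}^q$, with $n\ge3$ and $q\ge2$. For $0<\eps\le1/2$,
\[
\frac{n^2}{C}\le\frac1{6\lambda^*}\le\Tall(\eps)\le C_q\Big(n^2+\ln n\,\ln\frac1\eps\Big),
\]
where $C_q$ depends only on $q$. In particular, for fixed $q$, we have $\Tall(\eps)=\Theta(n^2)=\Theta(1/\lambda^*)$ whenever $e^{-n^2/\ln n}\le\eps\le1/2$.
\end{thm}
\begin{pf}
All feasible weights are at most $2$, so $\lambda^*\le2\pi^2/n^2$. Proposition~\ref{prop:lower} gives the lower bounds.

A \emph{comb} consists of $s$ adjacent columns, each a path of $\nu\in\{3,4,5\}$ nodes, joined along their second nodes. It is a tree, so weights in $[0,1]$ are feasible. For $s\ge2$, let $s_1=\lceil s/2\rceil$ and $s_2=\lfloor s/2\rfloor$. Let $x$ equal $1$ on the first $s_1$ columns and $-s_1/s_2$ on the others. We claim that $x$ can be reduced by a factor $\eta$ in time $O(s^2+\ln(1/\eta))$.

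Let $L$ be the Laplacian of the comb with some column ends removed. A vector $z$ with sum zero satisfies $\|z\|_\infty^2\le5s\,z^TLz$. Since $\lambda e^{-2\lambda t}\le1/t$,
\[
\|e^{-tL}z\|_\infty^2\le25s^2t^{-1}\|z\|_\infty^2 .
\]
Thus, for a set $X$ of column ends, the averaging $P_X$ on the comb is realized to any fixed accuracy in the $\infty$-norm in time $O(s^2)$.

Let $X_1$ and $X_2$ be the lower ends of the two groups of columns, and let $Y$ be the set of all upper ends. Put
\[
m=\frac{s_1}{(\nu-1)s-s_2},\qquad m'=\frac{ms_1}{(\nu-1)s-s_1}.
\]
Then $m\ge1/8$ and $m'\ge1/64$. Let $\alpha>0$ be a small absolute constant, let $u\in[-1,1]^Y$, and put $\bar u=\bm1^Tu/(\nu s)$.

Apply $P_{X_1\cup X_2}$, which sets all other nodes to zero. Apply $P_{Y\cup X_2}$, which sets the averaged nodes to $m$. Make simultaneous contacts of strength $3\alpha/m$ at the nodes of $Y$. Apply $P_{Y\cup X_1}$, which sets the averaged nodes to $-m'+O(\alpha)$. Make simultaneous contacts of strength $(3-u_b+\bar u)\alpha/m'$ at the nodes $b\in Y$. Finally apply $P_Y$.

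Realize each averaging with accuracy $\alpha^2$. As in the proof of Theorem~\ref{thm:one}, the final state is $\alpha(u-\bar u\bm1+r(u))$. Here $u$ is extended by zero, $r$ is continuous and $\|r\|_\infty\le C\alpha$. If $5C\alpha\le1$, Brouwer's theorem gives $u$ such that each $u_b$ is minus the sum of $r(u)$ over the column of $b$. All column sums of the final state are then equal, and hence zero. Running only the edges inside the columns now damps the state at a constant rate. This proves the claim.

Partition $\{1,\ldots,n\}$ into intervals of length $3$, $4$ or $5$. This tiles the grid by combs of length $n$ along a given axis, with columns along another axis. First average each column, in time $O(\ln(1/\eta))$. Then apply \eqref{eq:merge} to the $J=\lceil\log_2n\rceil$ levels obtained by halving the combs. The squared lengths are bounded by a geometric series. So all combs are averaged with error $(J+1)\eta$ in time $O(n^2+J\ln(1/\eta))$.

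Do this for each of the $q$ axes. The corresponding exact averagings commute, and their product is the global average. The choice $\eta=\eps/(q(J+1))$ gives the upper bound.\qed
\end{pf}

\section{Conclusion}

We have bounded the least time to consensus under per-station budgets on nonnegative symmetric gains. Constant gains need the product of $1/\lambda^*$ and $\ln(1/\eps)$. Their sum is necessary for every schedule that serves all initial states. Up to factors polylogarithmic in $N$, the sum is also sufficient on networks of polylogarithmic diameter, on trees with bounded degree and short chains, and on grids of fixed dimension at least two. If the initial state is known, it is sufficient on every network with short chains of degree-two nodes.

Three questions remain open. We do not know whether the factor $D$ in Theorem~\ref{thm:all} is ever needed. Example~\ref{ex:path} shows that the dependence on $\ell$ cannot be dropped altogether, but it may be far from sharp for graphs with branch nodes. Finally, our schedules rely on knowledge of the graph, a common clock and exact cancellation. We have not addressed their efficient or distributed computation, or their sensitivity to errors in the gains.

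\end{document}
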